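# poly(d)√T Regret for Convex Quadratic Bandits Needs Nearly Quadratic Memory, Even with Oblivious Losses and Known Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit optimization of convex quadratic losses on a $d$-dimensional convex body when the learner may carry only $M$ bits between rounds. We show that if $T\ge d^9$, $\epsilon\in(0,1/6]$ and $d\le M\le d^2/(\log T)^{C/\epsilon}$, then every randomized learner has worst-case expected regret at least $T^{2/3-\epsilon}/d^2$. The bound (a) holds on every convex body, (b) uses an *oblivious* adversary whose losses have a common minimizer and Hessians of rank at most one, and (c) remains true if the learner is *told the Hessian* of each loss before it plays.

Standard methods attain regret $O(d^{4/3}T^{2/3})$ with $O(d\log T)$ bits and $\tilde O(d^{3/2}\sqrt T)$ with $O(d^2\log T)$ bits. So at horizons polynomial in $d$, and up to a fixed polynomial factor in $d$, the optimal exponent of $T$ stays at $2/3$ from nearly linear memory up to $d^{2-\alpha}$ bits, for every fixed $\alpha\in(0,1)$.

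**Keywords:** Bandit Feedback, Quadratic Losses, Memory Lower Bounds, Oblivious Adversaries

## 1. Introduction

In bandit convex optimization (BCO), a learner picks points $\mathbf x_1,\dots,\mathbf x_T$ in a convex body $\mathcal X\subset\mathbb R^d$. After round $t$ it sees a single number, the value $f_t(\mathbf x_t)$ of an unknown convex loss. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal X}\sum_{t=1}^T f_t(\mathbf x).$$

For convex quadratic losses, gradient methods store one vector and have regret of order $T^{2/3}$ (Saha and Tewari, 2011). Suggala, Ravikumar and Netrapalli (2021) obtained $\tilde O(d^{16}\sqrt T)$ with a Newton method that accumulates $d\times d$ Hessian estimates. Their stated ideal is an algorithm as cheap as those for full information. Their Section 5.1 argues, from an experiment on three algorithms, that gradient information is not enough. Their Appendix D treats an easier problem in which each Hessian is revealed in advance.

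The dependence on $d$ has since been much improved, but the improved Newton methods still store matrices. It is natural to hope that a diagonal or low-rank sketch would do, at least against an oblivious adversary. The experts problem encourages this hope: there, polylogarithmic memory suffices for $\sqrt T$ regret against an oblivious adversary (Peng and Rubinstein, 2023).

**This Work.** We rule this out. For $T\ge d^9$ and $d\le M\le d^2/(\log T)^{C/\epsilon}$, any learner with $M$ bits has regret at least $T^{2/3-\epsilon}/d^2$ on some fixed sequence of convex quadratics. We place no restriction on how the learner explores, what it stores or how long it computes. The bound also holds when the current Hessian is supplied for free, so the obstacle is the need to remember past losses.

**Techniques.** We split time into $N$ blocks. In block $j$, the mean loss is a multiple of $\langle\mathbf a_j,(\mathbf x,1)\rangle^2$. The vectors $\mathbf a_j\in\mathbb R^{d+1}$ lie in a common random subspace, so with good probability one point makes every mean loss zero.

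The first $d$ coordinates of $\mathbf a_j$ give the Hessian. A learner who knew the subspace could compute the last coordinate from them. We arrange that a learner with small memory cannot even detect a shift of about $N^{-1/2}$ in that coordinate, ignoring factors of $\mathrm{poly}(d)$ and $T^{\epsilon}$. Such a learner faces a new one-dimensional bandit problem in a constant fraction of the blocks, and pays about $\sqrt{T/N}$ for each. Taking $N\approx T^{1/3}$ gives the result.

The shift is hidden in two steps. First, a tree of random sketches prevents the learner from producing a vector that is nearly orthogonal to the upcoming data. This defeats linear tests, with exponentially small failure probability. Second, a Fourier argument extends the conclusion to all tests.

**Paper Organization.** Section 2 defines the model, Section 3 states the results, and Section 4 discusses earlier work. Section 5 constructs the losses and Section 6 analyzes them. Section 7 proves the upper bounds and Section 8 concludes. The appendices prove the three supporting statements.

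## 2. Problem Setting and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1,\|\cdot\|_2$ for Lebesgue norms of functions, and $\mathbb B^d$ for the unit ball. $\mathrm{TV}(Y,Y')$ is the total variation distance between the laws of $Y$ and $Y'$. We set $p=d+1$ and let $\mathbf e$ be the last coordinate vector of $\mathbb R^p$. Logarithms are natural.

**Problem Setting.** Let $d\ge2$. The losses are convex quadratics $f_t:\mathcal X\to[-1,1]$, fixed before the game. The problem is affine invariant, so by John's theorem we assume $\mathbb B^d\subseteq\mathcal X\subseteq d\,\mathbb B^d$.

We call a loss sequence *realizable* if there is one point $\mathbf u\in\mathcal X$ such that every loss has the form
$$f_t(\mathbf x)=\langle\mathbf c_t,\mathbf x-\mathbf u\rangle^2+\zeta_t,\qquad \mathbf c_t\in\mathbb R^d,\ \zeta_t\in\mathbb R.$$

**Definition 1.** *An $M$-bit learner has a state in $\{0,1\}^M$, initially zero, and a random seed. Its action $\mathbf x_t$ is a measurable function of $t$, the seed and the state. Its next state is a measurable function of these and $f_t(\mathbf x_t)$. With* known Hessians, *both functions also receive $\nabla^2f_t$.*

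The seed may be arbitrarily long and can be reread at no cost. Our upper bounds use neither this freedom nor known Hessians.

### 2.1. Gaussian Matrices

We use three standard facts.

- **(P1)** Let $W$ be a $k\times k'$ matrix with independent $\mathcal N(0,1)$ entries, where $k\ge k'$. For $t\ge0$, each of the events $\|W\|>\sqrt k+\sqrt{k'}+t$ and $s_{\min}(W)<\sqrt k-\sqrt{k'}-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(P2)** If $\mathbf z\sim\mathcal N(0,I_k)$ and $\mathbf c$ is fixed, then $\mathbb P(\|\mathbf c+\mathbf z\|^2\le k/8)\le e^{-k/2}$. This follows from Markov's inequality and $\mathbb E e^{-7\|\mathbf c+\mathbf z\|^2/2}\le8^{-k/2}$.
- **(P3)** Let $W$ have i.i.d. centered Gaussian entries and let $\Pi$ be a fixed orthogonal projection. Then $\Pi W$ and $(I-\Pi)W$ are independent. The same holds for multiplication on the right.

## 3. Main Results

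**Theorem 2 (Memory lower bound).** *There is an absolute constant $C$ such that the following holds on every convex body in $\mathbb R^d$, for every $T\ge d^9$ and every $M$-bit learner with known Hessians.*

*(a) If $\epsilon\in(0,1/6]$ and $d\le M\le d^2/(\log T)^{C/\epsilon}$, then some fixed realizable sequence gives*
$$\mathbb E[\mathrm{Reg}_T]\ge T^{2/3-\epsilon}/d^2 .$$

*(b) For $\alpha\in(0,1)$ and $A\ge9$, there are $c,d_0>0$ depending only on $\alpha,A$ with the following property. If $d\ge d_0$, $T\le d^A$ and $M\le d^{2-\alpha}$, then some fixed realizable sequence gives*
$$\mathbb E[\mathrm{Reg}_T]\ge c\,T^{2/3}/d^2 .$$

Finite-precision versions of standard algorithms show that the exponent $2/3$ and the memory exponent $2$ are both sharp.

**Proposition 3.** *Let $T\ge d^4$. Against every fixed sequence of convex quadratics with values in $[-1,1]$:*

*(a) a learner with $O(d\log T)$ bits has expected regret $O(d^{4/3}T^{2/3})$;*

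*(b) a learner with $O(d^2\log T)$ bits has expected regret $O(d^{3/2}\sqrt{T\log T})$.*

**Remarks.** Table 1 summarizes these bounds.

- Suppose an algorithm guarantees regret $\tilde O(d^a\sqrt T)$ for some constant $a\ge0$. Apply Theorem 2(a) with $\epsilon=1/12$ and $T=d^A$, where $A>12(a+2)$. At this horizon, the algorithm needs $d^2/(\log d)^{O(1)}$ bits. In particular, no modification of the method of Suggala et al. (2021) keeps its guarantee while storing only $d^{1-\alpha}$ vectors at logarithmic precision.
- For $d^{22}\le T\le d^A$ and large $d$, the lower bound in Theorem 2(b) exceeds the upper bound in Proposition 3(b) by a polynomial factor.
- The power of $d$ in the regret is not matched. The hypothesis of Theorem 2(a) also requires $\log T\le d^{\epsilon/C}$, so it does not cover fixed $d$ with $T\to\infty$.

| Memory in bits | Expected regret | Source |
|---|---|---|
| $O(d\log T)$ | $O(d^{4/3}T^{2/3})$ | Proposition 3(a) |
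| at most $d^{2-\alpha}$ | $\Omega(d^{-2}T^{2/3})$ | **Theorem 2(b)** |
| at most $d^2/(\log T)^{C/\epsilon}$ | at least $d^{-2}T^{2/3-\epsilon}$ | **Theorem 2(a)** |
| $O(d^2\log T)$ | $\tilde O(d^{3/2}T^{1/2})$ | Proposition 3(b) |

Table 1: Oblivious convex quadratic losses, for fixed $\alpha,\epsilon,A$, large $d$, and $d^9\le T\le d^A$.

## 4. Related Work

Newton methods for BCO were developed further by Suggala et al. (2024) and Fokkema et al. (2024). Bakhtiari et al. (2026) prove regret $\tilde O(d^{3/2}\sqrt T)$ for general convex losses. Rajaraman and Han (2026) prove a lower bound of $\Omega(d^{4/3}\sqrt T)$ at long horizons, using non-quadratic losses. None of these works constrains memory.

The closest earlier barrier is due to Hu et al. (2016). It gives $T^{2/3}$ for smooth losses when an algorithm accesses them only through a gradient oracle with prescribed bias and variance. Theorem 2 concerns actual function values and allows any use of them. We know of no earlier bound of this kind for convex quadratics against an oblivious adversary.

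Marsden et al. (2022) proved memory lower bounds for minimizing a fixed convex function with first-order queries. Later results include Blanchard et al. (2023), Chen and Peng (2023) and Menart et al. (2026). Blanchard (2024) and Yu and Blanchard (2026) treat feasibility problems. For streams, Dagan et al. (2019) show that finding a null vector needs quadratic memory, and Sharan et al. (2019) prove a memory–sample tradeoff for Gaussian regression.

We borrow several ideas. The principle that a short message cannot yield many robustly independent near-null vectors of a random matrix is from Marsden et al. (2022). Resampling subspaces at nested time scales is inspired by Blanchard (2024). We remove dependence on the memory state by running independent trials from the same state, as in multi-instance arguments in cryptography (see Chung et al., 2020). Our $L^2$ estimate is in the spirit of the leftover hash lemma (Impagliazzo et al., 1989). Lemma 6 adapts the regret argument of Shamir (2013).

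## 5. The Hard Loss Sequence

Fix integers $K,m\ge1$. Let $n$ be the largest multiple of $16$ that is at most $d/(64Km)$. Our assumptions will make $n$ large. Set

$$D=2mn,\qquad \theta=200\sqrt{p/n},\qquad \sigma_k=\frac{\theta^{k-K}}{100\sqrt p}\quad(1\le k\le K).$$

Note that $(K+1)D\le d/16$.

**Pools, sketches and masks.** Consider the complete $m$-ary tree of depth $K$. Draw the following objects independently.

- For each $k\le K$, a *pool* $B_k\in\mathbb R^{D\times p}$ with i.i.d. $\mathcal N(0,1/D)$ entries.
- For each non-root node $v$, a matrix $G_v\in\mathbb R^{n\times D}$ with i.i.d. $\mathcal N(0,1/n)$ entries.
- *Masks* $\mathbf b_1,\dots,\mathbf b_D\sim\mathcal N(0,I_p)$.

The *sketch* of a node $v$ at depth $k$ is $S_v=G_vB_k$. All nodes at one depth share a pool, but the children of any single node expose at most half of its dimensions.

**The stream.** Visit the leaves from left to right. At a leaf $v$, whose ancestor at depth $k$ is denoted $v|k$, emit

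$$\mathbf a_{v,i}=\mathbf b_i+\mathbf w_{v,i},\qquad \mathbf w_{v,i}=\sum_{k=1}^K\sigma_kS_{v|k}^\top\mathbf z_{v,i,k},\qquad i=1,\dots,D.$$

Here the $\mathbf z_{v,i,k}\sim\mathcal N(0,I_n)$ are fresh and independent. Call the resulting sequence $\mathbf a_1,\dots,\mathbf a_N$, where $N=Dm^K$. We have

$$\mathbb E\|\mathbf w_{v,i}\|^2=p\sum_k\sigma_k^2\le2\cdot10^{-4}.\tag{1}$$

**The losses.** Let $Z=20d\sqrt p$ and define

$$q_{\mathbf a}(\mathbf x)=Z^{-2}\langle\mathbf a,(\mathbf x,1)\rangle^2\;\mathbf 1\{\|\mathbf a\|\le10\sqrt p\}.$$

Then $0\le q_{\mathbf a}\le1/2$ on $\mathcal X$. Use $N$ blocks of $T_0=\lfloor T/N\rfloor$ rounds each. In block $j$, set

$$f_t=q_{\mathbf a_j}+\zeta_t,$$

where the constants $\zeta_t$ are i.i.d. with density $2\cos^2(\pi y)$ on $[-1/2,1/2]$, independent of the stream. In any remaining rounds, set $f_t=0$. These losses are convex quadratics with values in $[-1,1]$, and they do not depend on the learner.

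## 6. Analysis

We derive Theorem 2 from a bound in terms of the tree parameters.

**Theorem 4 (Regret).** *There is an absolute constant $C_1\ge1$ with the following property. Suppose $d\le M\le d^2/(C_1Km)^2$ and $T\ge dm^K$. For every $M$-bit learner with known Hessians, some fixed realizable sequence gives*

$$\mathbb E[\mathrm{Reg}_T]\ge\frac1{C_1}\min\left\{\frac{T}{d^5(C_1Km)^K},\ \sqrt{m^KT}\right\}.$$

The main step concerns the stream alone. An *$M$-bit observer* is a sequence of states $s_j\in\{0,1\}^M$, where $s_1$ is fixed and $s_{j+1}=\Psi_j(s_j,\mathbf a_j)$ for arbitrary measurable maps $\Psi_j$. The observer sees each vector exactly.

**Proposition 5 (Small shifts are undetectable).** *There are absolute constants $c_0,c_1\in(0,1)$ such that, if $d\le M\le c_0n^2$ and $0\le\Delta\le c_1/(n\theta^K)$, then every $M$-bit observer satisfies*

$$\frac1N\sum_{j=1}^N\mathrm{TV}\big((s_j,\mathbf a_j),\,(s_j,\mathbf a_j+\Delta\mathbf e)\big)\le\frac14 .$$

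The second step turns an undetectable shift into regret. Fix the learner's seed. Let $r_j(s,\mathbf a)$ be the expectation of $\sum_tq_{\mathbf a}(\mathbf x_t)$ over block $j$, when the block starts in state $s$ and its losses are $q_{\mathbf a}+\zeta_t$.

**Lemma 6 (Cost of one block).** *Let $0\le\Delta\le1$ and $\delta=\Delta/Z$, and suppose $T_0\delta^4\le1/120$. For all $j$, $s$ and $\|\mathbf a\|\le9\sqrt p$,*
$$r_j(s,\mathbf a)+r_j(s,\mathbf a+\Delta\mathbf e)\ge T_0\delta^2/4 .$$

Proposition 5 is proved in Appendices A and B, and Lemma 6 in Appendix C.

**Proof of Theorem 4.** For large $C_1$, we have $n\ge d/(128Km)\ge C_1\sqrt M/128$. Hence $M\le c_0n^2$ and $\theta^2=O(Km)$. Also $N\le T$. Choose

$$\delta^2=\min\left\{\frac{c_1^2}{n^2\theta^{2K}Z^2},\ \frac1{\sqrt{120T_0}}\right\},\qquad\Delta=Z\delta .$$

*A common minimizer.* Every $\mathbf a_j$ lies in the span of the masks and the rows of the pools. This subspace has a rotation-invariant law and dimension at most $d/16$. Its orthogonal projection $\Pi$ therefore satisfies $\mathbb E\|\Pi\mathbf e\|^2\le1/16$. So the event $\mathcal G=\{\|\Pi\mathbf e\|^2\le1/2\}$ has probability at least $7/8$.

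On $\mathcal G$, put $\mathbf y=\mathbf e-\Pi\mathbf e$. Since $\langle\mathbf y,\mathbf e\rangle=\|\mathbf y\|^2\ge1/2$, we can write $\mathbf y/\|\mathbf y\|^2=(\mathbf u,1)$ with $\|\mathbf u\|\le1$. This vector is orthogonal to every $\mathbf a_j$. Thus on $\mathcal G$ the sequence is realizable, and the regret is the sum of $q_{\mathbf a_j}(\mathbf x_t)$ over all blocks.

*Many blocks are costly.* Fix the seed, and let $s_j$ be the learner's state at the start of block $j$. For each fixed noise sequence $(\zeta_t)$, these states form an $M$-bit observer. By convexity of total variation, Proposition 5 remains valid with random noise. Write $\mathrm{TV}_j$ for its $j$-th term.

Let $\mathcal H_j=\{(s,\mathbf a):r_j(s,\mathbf a)\ge T_0\delta^2/8\}$. By (1) and Markov's inequality, $\|\mathbf a_j\|\le9\sqrt p$ with probability at least $39/40$. In that case, Lemma 6 puts at least one of $(s_j,\mathbf a_j)$ and $(s_j,\mathbf a_j+\Delta\mathbf e)$ in $\mathcal H_j$. Therefore

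$$2\,\mathbb P\big((s_j,\mathbf a_j)\in\mathcal H_j\big)+\mathrm{TV}_j\ge\frac{39}{40}.$$

Averaging over $j$ gives

$$\frac1N\sum_j\mathbb P\big(\mathcal G,\ (s_j,\mathbf a_j)\in\mathcal H_j\big)\ge\frac12\Big(\frac{39}{40}-\frac14\Big)-\frac18>\frac15 .$$

The noise in block $j$ is independent of $(s_j,\mathbf a_j,\mathbf 1_{\mathcal G})$. Hence

$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{Reg}_T]=\sum_j\mathbb E[\mathbf 1_{\mathcal G}\,r_j(s_j,\mathbf a_j)]\ge\frac{NT_0\delta^2}{40}\ge\frac{T\delta^2}{80}.$$

This holds for every seed, and so also for a random seed. Some fixed outcome of the losses in $\mathcal G$ therefore has expected regret at least $T\delta^2/80$. The theorem follows from $n^2Z^2\le800d^5$, $\theta^2=O(Km)$ and $T_0\le T/m^K$. ∎

**Proof of Theorem 2.** Let $1\le K\le\frac12\log T$ and $m=\lceil(T^{1/3}/d^3)^{1/K}\rceil$. Since $T\ge d^9$,

$$T^{1/3}/d^3\le m^K\le2^KT^{1/3}/d^3,$$

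and in particular $dm^K\le T$. With $C_2=4C_1^2$, Theorem 4 shows that

$$d\le M\le\frac{d^2}{C_2K^2T^{2/(3K)}}\quad\Longrightarrow\quad\mathbb E[\mathrm{Reg}_T]\ge\frac{T^{2/3}}{d^2(C_2K)^K}\tag{2}$$

on some realizable sequence.

For (a), take $K=\lfloor\epsilon\log T/\log(C_2\log T)\rfloor\le\frac12\log T$. The hypothesis gives $(\log T)^{C/\epsilon}\le d\le T$, so $K\ge1$ when $C$ is large. Then $(C_2K)^K\le T^\epsilon$ and $T^{2/(3K)}\le(C_2\log T)^{4/(3\epsilon)}$. So the condition in (2) holds for large $C$, and its conclusion is the claimed bound.

For (b), we may assume $M\ge d$. Take $K=\lceil A/\alpha\rceil$. Then $T^{2/(3K)}\le d^{2\alpha/3}$, so (2) applies for all large $d$. ∎

## 7. Matching Algorithms

This section proves Proposition 3.

**Nearly linear memory.** We use one-point gradient descent in the style of Flaxman et al. (2005). The learner stores a grid point, initially $0$. Let $\bar{\mathbf x}_t$ be its projection onto $\mathcal X$.

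With probability $1-\beta$, play $\bar{\mathbf x}_t$ and set $\hat{\mathbf g}_t=0$. Otherwise draw a fair bit $\chi$ and a uniform unit vector $\mathbf v$, play $\mathbf x_t=(\chi\bar{\mathbf x}_t+\mathbf v)/2\in\mathcal X$, and set

$$\hat{\mathbf g}_t=\frac{4d}{\beta}(3\chi-1)f_t(\mathbf x_t)\,\mathbf v .$$

Because $f_t$ is quadratic, the conditional mean of $\hat{\mathbf g}_t$ is $2\nabla f_t(\bar{\mathbf x}_t/2)-\nabla f_t(0)=\nabla f_t(\bar{\mathbf x}_t)$. Also $\mathbb E\|\hat{\mathbf g}_t\|^2\le40d^2/\beta$.

Project $\bar{\mathbf x}_t-\eta\hat{\mathbf g}_t$ onto $\mathcal X$ and store a grid point within $1/T$ of the result. This takes $O(d\log T)$ bits. For every $\mathbf u\in\mathcal X$,

$$\|\bar{\mathbf x}_{t+1}-\mathbf u\|^2\le\|\bar{\mathbf x}_t-\eta\hat{\mathbf g}_t-\mathbf u\|^2+5d/T .$$

Telescoping and convexity bound the expected regret by $2\beta T+3d^2/\eta+20\eta d^2T/\beta$. Taking $\eta=\sqrt{\beta/T}$ and $\beta=(d^4/T)^{1/3}$ proves (a).

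**Nearly quadratic memory.** We use exponential weights on quadratic features (Bubeck et al., 2012; Chatterji et al., 2019). This learner is not computationally efficient.

Let $\mathcal Y\subset\mathcal X$ be a $1/T$-net with $\log|\mathcal Y|=O(d\log T)$. By convexity, a net point within $1/T$ of $(1-1/T)\mathbf u$ has loss at most $f_t(\mathbf u)+2/T$. So it suffices to compete with $\mathcal Y$.

The quadratics restricted to $\mathcal Y$ form a space of dimension $r\le p^2$. The theorem of Kiefer and Wolfowitz (1960) gives a distribution $\mu$ on $\mathcal Y$ and a basis $\phi:\mathcal Y\to\mathbb R^r$ of this space with $\mathbb E_\mu\phi\phi^\top=I$ and $\|\phi\|^2\le r$. Let $\eta=\sqrt{\log|\mathcal Y|/(rT)}$. We may assume $\eta r\le1/2$, since otherwise the claim is trivial.

Store $\mathbf L_t\in\mathbb R^r$, initially $0$. Let $Q_t\propto e^{-\eta\langle\mathbf L_t,\phi\rangle}$ and play $\mathbf x_t\sim P_t=(1-\eta r)Q_t+\eta r\mu$. Form

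$$\boldsymbol\ell_t=f_t(\mathbf x_t)\,(\mathbb E_{P_t}\phi\phi^\top)^{-1}\phi(\mathbf x_t),\qquad\text{so that}\quad\|\boldsymbol\ell_t\|\le\frac1{\eta\sqrt r}.$$

Round its coordinates to multiples of $1/(rT)$ and add it to $\mathbf L_t$. The state takes $O(r\log T)$ bits.

The estimate $\langle\boldsymbol\ell_t,\phi\rangle$ is unbiased for $f_t$, is bounded by $1/\eta$, and has expected second moment at most $2r$ under $Q_t$. Rounding changes it by at most $1/T$. The usual exponential weights calculation, with $e^{-y}\le1-y+2y^2$ for $|y|\le2$, gives expected regret at most $\log|\mathcal Y|/\eta+O(\eta rT+1)$. This proves (b). ∎

## 8. Conclusion

At polynomial horizons, and up to a fixed polynomial factor in $d$, gradient descent has the best regret for convex quadratic bandits among all learners with $d^{2-\alpha}$ bits. A guarantee of the form $\mathrm{poly}(d)\sqrt T$ requires almost enough memory to store a matrix. This is so even when the losses are fixed in advance, share a minimizer and come with their Hessians.

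**Future work.** The optimal power of $d$ under a memory constraint remains open. So does the oblivious tradeoff between $d^2/\mathrm{polylog}\,T$ and $d^2\log T$ bits. Horizons exponential in $d$ would need a different construction, because each level of our tree uses new dimensions.

## Appendix A. Near-Null Vectors Are Hard to Produce

In Appendices A and B, fix an $M$-bit observer and a leaf $v$. Abbreviate $G_k=G_{v|k}$ and $S_k=S_{v|k}$. Let $s$ be the observer's state just before the first vector of this leaf. Define

$$\tau_k=\frac{4\sqrt n}{\sigma_k},\qquad\Lambda=4\tau_1=8n\theta^K .$$

Note that $\tau_k=\theta\tau_{k+1}$.

**Lemma 7.** *Suppose $M\le n^2/1024$. Let $X\in\mathbb R^p$ be any measurable function of $s$, the sketches $S_1,\dots,S_K$, the masks, and independent auxiliary randomness. Then*

$$\mathbb P\Big(\|X\|>\Lambda,\quad\|S_kX\|\le\tau_k/4\ \text{ for all }k,\quad\|B_KX\|\le\tau_K\Big)\le4Ke^{-n/64}.$$

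**Proof.** On the stated event, either $\|B_1X\|\le\tau_1$, or there is a last $k<K$ with $\|B_kX\|>\tau_k$. So the event is contained in the union of

$$\mathcal E_0=\{\|X\|>4\tau_1,\ \|B_1X\|\le\tau_1\}$$

and, for $1\le k<K$,

$$\mathcal E_k=\{\|B_kX\|>\tau_k,\ \|G_kB_kX\|\le\tau_k/4,\ \|B_{k+1}X\|\le\tau_{k+1}\}.$$

We show that each has probability at most $4e^{-n/64}$.

**Step 1: Half of the next pool is hidden.** Fix $0\le k<K$, and let $u=v|k$ (the root if $k=0$). The matrices $G_{u'}$ of the $m$ children $u'$ of $u$ have $D/2$ rows in total. As a measurable function of them, choose $Q\in\mathbb R^{(D/2)\times D}$ with orthonormal rows orthogonal to all these rows. Put $H=QB_{k+1}$. Then $\|HX\|\le\|B_{k+1}X\|$.

Let $\omega$ consist of:

- all pools except $B_{k+1}$, and all node matrices except $G_u$;
- the sketches of the children of $u$;
- the masks, all the vectors $\mathbf z$, and the auxiliary randomness.

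By (P3), applied conditionally on the node matrices, $H$ has i.i.d. $\mathcal N(0,1/D)$ entries and is independent of $\omega$.

If $k=0$, the whole stream and $X$ are functions of $\omega$. So (P2) gives $\mathbb P(\mathcal E_0)\le e^{-D/4}\le e^{-n/2}$.

Now let $k\ge1$, and let $s^\circ$ be the state on entering the subtree of $u$. No earlier vector involves $G_k=G_u$, so $G_k$ is independent of $(s^\circ,H,\omega)$. The vectors emitted inside the subtree, and the sketches $S_1,\dots,S_K$, are functions of $(G_k,\omega)$. Running the observer from $s^\circ$ therefore gives

$$X=F(s^\circ,G_k,\omega)$$

for a map $F$ that is defined for every possible starting state.

**Step 2: Remove the dependence on the state.** For a fixed string $y\in\{0,1\}^M$, say that a matrix $G$ *succeeds* if $\mathbf x=F(y,G,\omega)$ satisfies

$$\|B_k\mathbf x\|>\tau_k,\qquad\|GB_k\mathbf x\|\le\tau_k/4,\qquad\|H\mathbf x\|\le\tau_{k+1},$$

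and, in addition, $\|B_k\|\le3\sqrt{p/D}$. Let $\rho(y,H,\omega)$ be the probability that a fresh copy of $G_k$ succeeds. By Step 1 and (P1),

$$\mathbb P(\mathcal E_k)\le e^{-p/2}+\mathbb E\rho(s^\circ,H,\omega).$$

Let $L=n/16$. Jensen's inequality gives

$$\big(\mathbb E\rho(s^\circ,H,\omega)\big)^L\le\sum_{y\in\{0,1\}^M}\mathbb E\big[\rho(y,H,\omega)^L\big].\tag{3}$$

The summand is the probability that $L$ independent copies $G^{(1)},\dots,G^{(L)}$ all succeed with the same $y$, $H$ and $\omega$.

**Step 3: Each further success is unlikely.** Fix $y$, and fix $\omega$ with $\|B_k\|\le3\sqrt{p/D}$. Let $\mathbf x^{(l)}=F(y,G^{(l)},\omega)$. These vectors do not depend on $H$.

Fix $l\le L$ and let $U=\mathrm{span}(\mathbf x^{(1)},\dots,\mathbf x^{(l-1)})$. Condition on $G^{(1)},\dots,G^{(l-1)}$ and on the restriction of $H$ to $U$. This determines which earlier copies succeed. By (P3), $G^{(l)}$ and the restriction of $H$ to $U^\perp$ remain independent with their original Gaussian laws. Write $\mathbf x^{(l)}=\mathbf x'+\mathbf r$ with $\mathbf x'\in U$ and $\mathbf r\perp U$.

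*Case 1: $\|\mathbf r\|>4\tau_{k+1}$.* Condition also on $G^{(l)}$. Then $H\mathbf x'$ is fixed and $H\mathbf r\sim\mathcal N(0,\|\mathbf r\|^2I_{D/2}/D)$. By (P2), the probability that $\|H\mathbf x^{(l)}\|\le\tau_{k+1}$ is at most $e^{-n/2}$.

*Case 2: $\|\mathbf r\|\le4\tau_{k+1}$.* The subspace $B_kU$ does not depend on $G^{(l)}$ and has dimension at most $n/16$. By (P1), outside an event of probability at most $e^{-n/32}+e^{-D/2}$,

$$\|G^{(l)}\|\le3\sqrt{D/n}\qquad\text{and}\qquad\|G^{(l)}\mathbf h\|\ge\|\mathbf h\|/2\ \text{ for all }\mathbf h\in B_kU .$$

When these bounds hold, a success in Case 2 would give

$$\begin{aligned}\|B_k\mathbf x^{(l)}\|&\le2\|G^{(l)}B_k\mathbf x'\|+\|B_k\mathbf r\|\\&\le2\|G^{(l)}B_k\mathbf x^{(l)}\|+(2\|G^{(l)}\|+1)\,\|B_k\|\,\|\mathbf r\|\\&\le\tau_k/2+84\sqrt{p/n}\;\tau_{k+1}\le\tau_k .\end{aligned}$$

This contradicts the definition of success.

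Combining the cases, copy $l$ succeeds with conditional probability at most $3e^{-n/32}$. So the right side of (3) is at most $2^M(3e^{-n/32})^L$. Since $M/L\le n/64$,

$$\mathbb P(\mathcal E_k)\le e^{-p/2}+3\cdot2^{M/L}e^{-n/32}\le4e^{-n/64}.\qquad∎$$

## Appendix B. Proof of Proposition 5

It suffices to bound the average over the $D$ vectors of the fixed leaf $v$. We take $c_0\le1/1024$, so that Lemma 7 applies. Fix $i\le D$, and write $\mathbf w=\mathbf w_{v,i}$ and $\mathbf a=\mathbf b_i+\mathbf w$. Define

$$\mathcal V=(s,\mathbf b_{<i},S_1,\dots,S_K),\qquad\mathcal F=(s,\mathbf b_{<i},B_1,\dots,B_K,G_1,\dots,G_{K-1}).$$

We use three consequences of the construction.

- $\mathcal V$ is a function of $(\mathcal F,G_K)$.
- $G_K$ and the vectors $\mathbf z$ of this leaf are jointly independent of $(\mathcal F,\mathbf b_i)$.
- Given $(\mathcal F,G_K,\mathbf b_i)$, we have $\mathbf w\sim\mathcal N(0,\Sigma)$, where $\Sigma=\sum_k\sigma_k^2S_k^\top S_k$ is a function of $\mathcal V$.

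The state just before $\mathbf a$ is a function of $\mathcal V$ and the vectors $\mathbf z_{v,i',k}$ with $i'<i$. These vectors are independent of $(\mathcal V,\mathbf a)$. By data processing, it is enough to bound

$$\mathrm{TV}_i:=\mathrm{TV}\big((\mathcal V,\mathbf a),(\mathcal V,\mathbf a+\Delta\mathbf e)\big).$$

Let $\gamma$ be the standard Gaussian density on $\mathbb R^p$. For a function $\varphi$, write $\varphi^{\mathbf y}=\varphi(\cdot-\mathbf y)$ for its translate and $\hat\varphi$ for its unitary Fourier transform.

**Step 1: The mask has a nearly bounded density.** The state $s$ takes finitely many values, and the rest of $\mathcal F$ is independent of $\mathbf b_i$. So $\mathbf b_i$ has a conditional density given $\mathcal F$, which we write as $\psi\gamma$.

Let $Y=(B_1,\dots,B_K,G_1,\dots,G_{K-1})$. Then $I_i:=\mathbb E\log\psi(\mathbf b_i)$ equals the mutual information $I(\mathbf b_i;s\mid\mathbf b_{<i},Y)$. The chain rule gives $\sum_iI_i\le M$. The negative part of $\log\psi(\mathbf b_i)$ has mean at most $1$, because $x\log(1/x)\le1$.

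Set $h=n/128$ and $\varepsilon_i=\mathbb P(\psi(\mathbf b_i)>e^h)$. By Markov's inequality and $D\ge2n$,

$$\frac1D\sum_i\varepsilon_i\le\frac{M/D+1}{h}\le64c_0+\frac{128}n .\tag{4}$$

Define

$$g=\psi\,\mathbf 1\{\psi\le e^h\}\sqrt\gamma,\qquad\varphi=\mathbb E[g^{\mathbf w}\mid\mathcal V].$$

The function $g$ is determined by $\mathcal F$, is integrable, and satisfies $\|g\|_2^2\le e^h$.

For every measurable $\Phi\ge0$,

$$\mathbb E\int\psi(\mathbf b)\gamma(\mathbf b)\Phi(\mathbf b,\mathbf w)\,d\mathbf b=\mathbb E\,\Phi(\mathbf b_i,\mathbf w)=\mathbb E\int\gamma(\mathbf b)\Phi(\mathbf b,\mathbf w)\,d\mathbf b .\tag{5}$$

The first equality holds because $\psi\gamma$ is also the density of $\mathbf b_i$ given $(\mathcal F,G_K,\mathbf w)$. The second holds because $\mathbf b_i$ and $\mathbf w$ are unconditionally independent.

**Step 2: Replace the density of $\mathbf a$ by $\sqrt\gamma\,\varphi$.** The density of $\mathbf a$ given $\mathcal V$ is $\nu=\mathbb E[(\psi\gamma)^{\mathbf w}\mid\mathcal V]$. Fix $\mathbf y\in\mathbb R^p$. Jensen's inequality, a change of variables and (5) give

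$$\begin{aligned}\mathbb E\|\nu^{\mathbf y}-\sqrt\gamma\,\varphi^{\mathbf y}\|_1&\le\varepsilon_i+\mathbb E\int\sqrt{\gamma(\mathbf b)}\,\Big|\sqrt{\gamma(\mathbf b)}-\sqrt{\gamma(\mathbf b+\mathbf w+\mathbf y)}\Big|\,d\mathbf b\\&\le\varepsilon_i+\tfrac12\mathbb E\|\mathbf w+\mathbf y\| .\end{aligned}$$

The last step uses Cauchy–Schwarz and $\|\sqrt\gamma-(\sqrt\gamma)^{\mathbf y'}\|_2^2=2(1-e^{-\|\mathbf y'\|^2/8})\le\|\mathbf y'\|^2/4$. Applying the bound at $\mathbf y=0$ and $\mathbf y=\Delta\mathbf e$, we obtain

$$2\,\mathrm{TV}_i=\mathbb E\|\nu-\nu^{\Delta\mathbf e}\|_1\le2\varepsilon_i+\mathbb E\|\mathbf w\|+\frac\Delta2+\mathbb E\big\|\sqrt\gamma\,(\varphi-\varphi^{\Delta\mathbf e})\big\|_1 .\tag{6}$$

Equation (5) also shows that, for every fixed $\mathbf y$,

$$\mathbb E\|\sqrt\gamma\,\varphi^{\mathbf y}\|_1\le\mathbb E\int\sqrt{\gamma(\mathbf b)\gamma(\mathbf b+\mathbf w+\mathbf y)}\,d\mathbf b\le1 .\tag{7}$$

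**Step 3: Low frequencies barely move.** Fix a real Schwartz function $\kappa$ on $\mathbb R$ such that $\int\kappa(r)e^{-\mathrm irt}dr$ lies in $[0,1]$ for all $t$ and equals $1$ for $|t|\le1$. Put

$$\varphi_{\rm lo}=\int\kappa(r)\,\varphi^{r\mathbf e/\Lambda}\,dr,\qquad\varphi_{\rm hi}=\varphi-\varphi_{\rm lo}.$$

Translating $\varphi_{\rm lo}$ by $\Delta\mathbf e$ replaces $\kappa(r)$ with $\kappa(r-\Lambda\Delta)$. So (7) gives

$$\mathbb E\big\|\sqrt\gamma\,(\varphi_{\rm lo}-\varphi_{\rm lo}^{\Delta\mathbf e})\big\|_1\le\|\kappa'\|_1\,\Lambda\Delta .\tag{8}$$

**Step 4: High frequencies are negligible.** Given $\mathcal V$, the function $g$ and the vector $\mathbf w$ are independent. Hence $\hat\varphi(\xi)=\mathbb E[\hat g(\xi)\mid\mathcal V]\,e^{-\xi^\top\Sigma\xi/2}$. By Plancherel's theorem and the choice of $\kappa$,

$$\|\varphi_{\rm hi}\|_2^2\le\int_{\|\xi\|>\Lambda}\big|\mathbb E[\hat g(\xi)\mid\mathcal V]\big|^2e^{-\xi^\top\Sigma\xi}\,d\xi .$$

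Consider the set
$$\Omega=\{\xi:\|\xi\|>\Lambda,\ \|S_k\xi\|\le\tau_k/4\text{ for all }k\},$$
which is determined by $\mathcal V$. If $\|\xi\|>\Lambda$ and $\xi\notin\Omega$, then $\xi^\top\Sigma\xi\ge\sigma_k^2\tau_k^2/16=n$ for some $k$. Such frequencies contribute at most $e^{h-n}$.

On $\Omega$, we drop the Gaussian factor. Let $J(\xi)=\mathbf 1\{\|B_K\xi\|\le\tau_K\}$. Write $\hat g=\hat g(1-J)+\hat gJ$, and apply Jensen's inequality to the first part and Cauchy–Schwarz to the second. At each $\xi$,

$$\big|\mathbb E[\hat g\mid\mathcal V]\big|^2\le2\,\mathbb E\big[|\hat g|^2(1-J)\mid\mathcal V\big]+2\,\mathbb E\big[|\hat g|^2\mid\mathcal V\big]\;\mathbb E[J\mid\mathcal V].\tag{9}$$

*The first term.* Both $g$ and $J$ are determined by $\mathcal F$, and $G_K$ is independent of $\mathcal F$. If $J(\xi)=0$, then $\xi\in\Omega$ requires $\|G_KB_K\xi\|<\|B_K\xi\|/4$. By (P2), this has probability at most $e^{-n/2}$ given $\mathcal F$. So the expected integral of the first term over $\Omega$ is at most $2e^{h-n/2}$.

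*The second term.* The measure $e^{-h}\,\mathbb E[|\hat g(\xi)|^2\mid\mathcal V]\,d\xi$ is determined by $\mathcal V$ and has mass at most $1$. Put the missing mass at $0\notin\Omega$, and draw $X$ from the resulting distribution using independent auxiliary randomness. Then $X$ satisfies the hypothesis of Lemma 7 and is independent of $B_K$ given $\mathcal V$. So the expected integral of the second term over $\Omega$ equals

$$2e^h\,\mathbb P\big(X\in\Omega,\ \|B_KX\|\le\tau_K\big)\le8Ke^{h-n/64}.$$

Adding the three contributions gives $\mathbb E\|\varphi_{\rm hi}\|_2^2\le11Ke^{-n/128}$. By Cauchy–Schwarz,

$$\mathbb E\big\|\sqrt\gamma\,(\varphi_{\rm hi}-\varphi_{\rm hi}^{\Delta\mathbf e})\big\|_1\le2\,\mathbb E\|\varphi_{\rm hi}\|_2\le2\sqrt{11K}\,e^{-n/256}.\tag{10}$$

**Step 5: Combine the bounds.** We have $\Delta\le c_1$, $\Lambda\Delta\le8c_1$ and $K\le d\le n^2$. Equations (1), (4), (6), (8) and (10) give

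$$\frac1D\sum_i\mathrm{TV}_i\le64c_0+\frac{128}n+\frac1{100}+\frac{c_1}4+4c_1\|\kappa'\|_1+\sqrt{11}\,n\,e^{-n/256}.$$

Since $n^2\ge1/c_0$, the right side is at most $1/4$ when $c_0$ and $c_1$ are small enough absolute constants. ∎

## Appendix C. Proof of Lemma 6

Both $\mathbf a$ and $\mathbf a+\Delta\mathbf e$ have norm at most $10\sqrt p$, and they share their first $d$ coordinates. So they give the same Hessian, and the learner maps observations to actions in the same way in both cases.

Number the rounds of the block from $1$ to $T_0$, and let $y_t=\langle\mathbf a,(\mathbf x_t,1)\rangle/Z$. The two mean losses in round $t$ are $y_t^2$ and $(y_t+\delta)^2$. Their difference $\mu_t=\delta(2y_t+\delta)$ satisfies

$$\mu_t^2\le\delta^2\big(8\min\{y_t^2,(y_t+\delta)^2\}+2\delta^2\big).$$

The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2$. Hence two translates of this density at distance $\mu$ have Hellinger affinity at least $1-\pi^2\mu^2/2$.

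Let $P_t,Q_t$ be the densities of the first $t$ observations in the two cases. Put $A_t=\int\sqrt{P_tQ_t}$, with $A_0=1$. Then

$$A_{t-1}-A_t\le\frac{\pi^2}2\int\sqrt{P_{t-1}Q_{t-1}}\;\mu_t^2\le\frac{\pi^2}4\int(P_{t-1}+Q_{t-1})\,\mu_t^2 .$$

Let $R=r_j(s,\mathbf a)+r_j(s,\mathbf a+\Delta\mathbf e)$, and suppose that $R<T_0\delta^2/4$. Summing over $t$ gives

$$1-A_{T_0}\le\frac{\pi^2}4\delta^2(8R+4T_0\delta^2)\le\frac{3\pi^2}2T_0\delta^4<\frac18 .$$

So the total variation distance between $P_{T_0}$ and $Q_{T_0}$ is at most $\sqrt{2(1-A_{T_0})}\le1/2$. Since $y^2+(y+\delta)^2\ge\delta^2/2$ for every $y$,

$$R\ge\frac{T_0\delta^2}2\int\min\{P_{T_0},Q_{T_0}\}\ge\frac{T_0\delta^2}4 ,$$

a contradiction. ∎
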